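# Conservative Exploration in Semi-Bandits over a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that recommends $k$ out of $n$ items is *conservative* if, in every round, at most an $\alpha$ fraction of its items are worse than their counterparts in a baseline. Katariya, Kveton, Wen and Potluru introduced this model for matroids and solved the case $\alpha=1/k$, at the cost of a factor $k$ in the regret. They left open general $\alpha$ on general matroids, as well as lower bounds.

We settle both questions. For every matroid, baseline and $\alpha$, we determine the minimax regret up to the square root of a logarithm. The same efficient algorithm shows that the gap-dependent price of conservatism is additive. With gaps at least $\gamma$ and failure probability $1/T$, its regret is $O((n+\alpha^{-2})\log T/\gamma)$ for large $T$, and this is optimal.

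## 1 Introduction

Learning algorithms are often deployed where a reasonable policy is already in production. To improve on that policy they must try unfamiliar options, and users bear the cost. This has led to algorithms that protect a baseline, either cumulatively (Wu et al., 2016) or in each round (Khezeli and Bitar, 2020; Moradipari et al., 2020).

We study per-round protection when the actions are the bases of a matroid, such as slates of $k$ items or slates with one item per category. We follow the model of Katariya et al. (2018). The learner is given a baseline base $B$ and observes the reward of each item it plays. With probability $1-\delta$, each of its $T$ actions must admit a matching to $B$ in which at most $m=\alpha k$ items have a smaller mean than their partner.

For $m=1$, their algorithm I-UCB has regret $O(k\sqrt{knT\log T})$. Its gap-dependent bound also carries an extra factor $k$, giving order $kn\log T/\gamma$ when the gaps are $\gamma$. They observe that the method extends to larger $m$ in *strongly base-orderable* matroids, where one bijection between two bases supports the exchange of every subset. Spanning trees of $K_4$ already lack this property. They ask how to treat the remaining matroids, and they ask for a lower bound. (We quote the arXiv version of their paper.)

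### 1.1 Our contribution

We treat a family of constraints indexed by $p\in[0,1]$. An item that falls short of its partner by $u>0$ costs $u^p$, and the total cost may not exceed $m$. The case $p=0$ is the constraint above. The case $p=1$ ensures that the mean reward of every action is at least that of $B$ minus $m$.

Let $P$ be the convex hull of the indicator vectors of independent sets disjoint from $B$. Define

$$
\Lambda_q=\max_{x\in P}\sum_e x_e^{\,q},\qquad 
\Phi=\Lambda_{1/2}\sqrt T+\Lambda_q^{1/q}\,\frac{T}{(mT)^{1/(2-p)}}\quad\text{with } q=\frac{2-p}{3-p}.
$$

In particular, for $p=0$,

$$\Phi=\Lambda_{1/2}\sqrt T+\Lambda_{2/3}^{3/2}\sqrt{T/m}.$$

The first term is the ordinary cost of learning. The second is the price of conservatism, and it is the subject of this paper. Our first result is that this price must be paid on every matroid. All hidden constants are absolute.

**Theorem 1.1.** *For every matroid, baseline, $m$, $p$, $\delta\le 1/4$ and $T\ge n$, every $\delta$-safe algorithm has regret $\Omega(\Phi)$ on some instance.*

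We match this bound with three greedy computations per round.

**Theorem 1.2.** *The algorithm Split-Contract is $\delta$-safe on every matroid. Its regret is $O(\Phi\sqrt{\log(nT/\delta)})$ for $p=0$, and $O(\Phi\log^2(nT/\delta))$ for every $p\in[0,1]$.*

For $p=0$, Hölder's inequality gives $\Phi=O(k\sqrt{nT/m})$, and uniform matroids with $n\ge2k$ attain this order. Even at $m=1$, this improves the bound of I-UCB by a factor $\sqrt k$. On other matroids $\Phi$ can be much smaller. If one item is chosen from each of $k$ categories, and category $i$ has $n_i$ items outside $B$, then

$$\Phi=\sum_i\sqrt{n_iT}+\Big(\sum_i n_i^{1/3}\Big)^{3/2}\sqrt{T/m}.$$

We next consider instances with a unique optimal base $A^*$ and gaps $\Delta_e$, which are defined in Section 2.

**Theorem 1.3.** *The regret of Split-Contract is*

$$
O\Bigg(\log\frac{nT}{\delta}\sum_{e\notin A^*}\frac1{\Delta_e}
+\Big(1+\frac{k}{m^2}\Big)\log\frac1\delta\sum_{e\in A^*\setminus B}\frac1{\Delta_e}
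+\frac{nk^2}{\Delta_{\min}}\log\frac{n\log(1/\delta)}{\Delta_{\min}}\Bigg).
$$

For $\delta=1/T$, the last term grows only as $\log\log T$. The suboptimal items therefore carry no factor depending on $k$ or $\alpha$ in front of $\log T$. If all gaps are at least $\gamma$, the leading term is $O((n+k^2/m^2)\log T/\gamma)$. This cannot be improved for any $m$.

**Theorem 1.4.** *Fix a uniform matroid with $n\ge2k$, any $m$, and $\gamma\in(0,1/8]$. Let $p=0$ and $\delta=1/T$. For all sufficiently large $T$, every $\delta$-safe algorithm has regret $\Omega((n+k^2/m^2)\log T/\gamma)$ on some instance whose gaps are all at least $\gamma$.*

On this class, conservatism costs only a constant factor exactly when $\alpha=\Omega(1/\sqrt n)$. We do not claim that Theorem 1.3 is tight on every individual instance.

Our starting point is the streaming algorithm of El Halabi et al. (2023) for fair submodular maximization. It splits an independent set, contracts one part, and optimizes over the contracted matroid. The exchange property of bases enters only in the analysis, where it shows that a good completion exists. We apply this idea to the learner's optimistic base, which removes the need for strong base-orderability.

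Two further ingredients give the optimal rates. We choose the contracted part with probability roughly proportional to its uncertainty. We also certify items using randomly scattered observations, so that certification errors behave as if they were independent even when rewards are correlated.

### 1.2 Related work

Kveton et al. (2014) introduced matroid bandits and the optimistic greedy base. Talebi and Proutière (2016) found the optimal asymptotic regret without a safety constraint. Our anchor base, which is optimistic on $B$ and pessimistic elsewhere, comes from Katariya et al. (2018). We know of no later improvement or lower bound in their model.

Hou et al. (2023) constrain the sum of the item variances in each action, in a downward-closed family. They also split an optimistic solution into affordable parts and use separate confidence levels for safety and optimism. Hu et al. (2026) protect a baseline cumulatively in semi-bandits, and note that this does not imply the itemwise guarantee.

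We use the gaps of Chen et al. (2016). Discarding widths that are small relative to a gap is the clipping device of Simchowitz and Jamieson (2019). For standard concentration and divergence inequalities, see Lattimore and Szepesvári (2020).

## 2 Preliminaries

Let $V$ be a set of $n$ items. For a vector $z$ we write $z(Q)=\sum_{e\in Q}z(e)$, and we use $z_e$ and $z(e)$ interchangeably.

**Matroids.** We are given an independence oracle for a loopless matroid on $V$, with rank function $\operatorname{rk}$ and rank $k$. The base $\mathrm{Greedy}(z)$ is obtained by sorting the items by nonincreasing $z$, breaking ties in a fixed order, and keeping each item not spanned by its predecessors. It has maximum $z$-weight.

**Lemma 2.1** (Greene, 1973). *For bases $O,O'$ and any $Z\subseteq O$, there is $X\subseteq O'$ such that $(O\setminus Z)\cup X$ and $(O'\setminus X)\cup Z$ are both bases.*

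Counting elements shows that both unions are disjoint. Hence $z(X)\le z(Z)$ if $O$ has maximum $z$-weight, and $z(Z)\le z(X)$ if $O'$ does.

**Lemma 2.2** (Brualdi, 1969). *For bases $O,O'$, there is a bijection $\rho:O\to O'$ that fixes $O\cap O'$ pointwise and such that $O-e+\rho(e)$ is a base for every $e\in O$.*

Let $F=V\setminus B$, which we assume to be nonempty. Every $x\in P\subseteq\mathbb R^F$ satisfies $x(Q)\le\operatorname{rk}(Q)$ for $Q\subseteq F$. We have $\Lambda_q\ge\operatorname{rk}(F)\ge1$. Since $P$ contains the constant vector $1/|F|$, we also have $\Lambda_{1/2}\ge\sqrt{|F|}$.

**Lemma 2.3.** *Let $0<q<1$ and let $x$ attain $\Lambda_q$. Then $x$ is strictly positive, and $\sum_{e\in I}x_e^{q-1}\le\Lambda_q$ for every independent $I\subseteq F$.*

*Proof.* If a coordinate were zero, a step of size $u$ toward the constant vector would gain order $u^q$ and lose $O(u)$, contradicting optimality. The inequality is the first-order optimality condition in the direction $\mathbf 1_I-x$. ∎

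**Conservative matroid semi-bandit problem.** An instance is an unknown distribution on $[0,1]^V$ with mean $\mu$. Its coordinates may be arbitrarily correlated. In round $t$, the learner chooses a base $A_t$, a fresh reward vector $\xi_t$ is drawn, and the learner observes $\xi_t(e)$ for $e\in A_t$. For an optimal base $A^*$, let $\operatorname{reg}(A)=\mu(A^*)-\mu(A)$. The regret is $\mathbb E\sum_{t\le T}\operatorname{reg}(A_t)$.

Given $m\in\{1,\dots,k\}$ and $p\in[0,1]$, a base $A$ is *safe* if some bijection $\rho:A\to B$ satisfies

$$\sum_{e\in A:\ \mu_e<\mu_{\rho(e)}}(\mu_{\rho(e)}-\mu_e)^p\le m.$$

By Lemma 2.2, $A^*$ is safe. An algorithm is *$\delta$-safe* if, on every instance, all its actions are safe with probability at least $1-\delta$. We assume $\delta\le1/4$.

**Gaps.** When $A^*$ is unique, let $\Delta_e$ be the minimum of $\operatorname{reg}(A)$ over bases $A$ with $e\in A\triangle A^*$, and let $\Delta_{\min}=\min_e\Delta_e$. An item that lies in every base has infinite gap. All other gaps lie in $(0,1]$. Lemma 2.2, applied from $A^*$ to $A$, pairs each $e\in A^*\setminus A$ with some $f\in A\setminus A^*$ such that $\mu_e-\mu_f\ge\max\{\Delta_e,\Delta_f\}$. Therefore

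$$\operatorname{reg}(A)\ge\max\{\Delta(A\setminus A^*),\ \Delta(A^*\setminus A)\}.\tag{1}$$

## 3 Impossibility Results

All instances in this section have independent Bernoulli rewards. We begin with an averaging argument in the style of Auer et al. (2002), stopped at the first unsafe action.

**Lemma 3.1.** *Let $x\in P$, $E\subseteq F$, $\varepsilon\in(0,1/4]^E$, and $H=\sum_{e\in E}x_e\varepsilon_e$. For every $\delta$-safe algorithm there are numbers $z_e\ge0$ with $\sum_{e\in E}\varepsilon_e^pz_e\le\frac32mT$, and an instance on which the regret is at least*

$$\frac{TH}{6}-\frac T{\sqrt2}\sum_{e\in E}x_e\varepsilon_e^2\sqrt{z_e}+\frac13\sum_{e\in E}\varepsilon_ez_e.$$

*Proof.* Independently declare each $e\in E$ *good* with probability $\pi_e=x_e/3$, and *bad* otherwise. A good item has mean $\frac12+\varepsilon_e$ and a bad item has mean $\frac12-\varepsilon_e$. All items outside $E$ have mean $\frac12$.

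We first bound the optimum, using a weak form of the correlation gap (Calinescu et al., 2007). Fix $Q\subseteq E$ and let $G$ be its set of good items. Reveal the items of $Q$ one at a time. An item raises the rank if it is good and is not spanned by the earlier good items. Thus

$$\mathbb E\operatorname{rk}(G)\ge\sum_{e\in Q}\pi_e\Pr[e\notin\operatorname{span}G]\ge\tfrac13\big(x(Q)-\mathbb E\operatorname{rk}(G)\big),$$

so $\mathbb E\operatorname{rk}(G)\ge x(Q)/4$. Apply this to $Q=\{e:\varepsilon_e\ge u\}$ and integrate over $u>0$. The greedy independent set of good items then has expected $\varepsilon$-weight at least $H/4$. Completing it from $B$ gives $\mathbb E\mu(A^*)\ge k/2+H/4$.

We now bound the learner. Let $z_e$ be the expected number of plays of $e$ strictly before the first unsafe action, given that $e$ is bad. The bad items of a safe action satisfy $\sum\varepsilon_e^p\le m$, and each item is bad with probability at least $2/3$. This gives the claimed constraint on $z$.

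Fix $e$ and the types of all other items. Let $\nu^-$ and $\nu^+$ be the instances in which $e$ is bad and good. Let $\tau$ be the first round whose action is unsafe *for $\nu^-$*, with $\tau=T+1$ if there is none. Let $J$ count the plays of $e$ before round $\tau$.

The total number of plays of $e$ is at most $J'=J+T+1-\tau\in[0,T]$, and $\mathbb E^-J'\le\mathbb E^-J+\delta T$. The variable $J'$ is determined by the transcript up to the choice of $A_\tau$. The divergence between the laws of this transcript under $\nu^-$ and $\nu^+$ is

$$\mathbb E^-[J]\cdot2\varepsilon_e\ln\frac{1+2\varepsilon_e}{1-2\varepsilon_e}\le9\varepsilon_e^2\,\mathbb E^-[J].$$

Apply Pinsker's inequality and average over the other types, using Jensen's inequality. Given that $e$ is good, its expected number of plays is at most $z_e+\delta T+T\varepsilon_e\sqrt{9z_e/2}$. Given that it is bad, this number is at least $z_e$. Since $1-2\pi_e\ge1/3$,

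$$\mathbb E\sum_t\Big(\mu(A_t)-\frac k2\Big)\le\frac{\delta TH}3+\frac T{\sqrt2}\sum_ex_e\varepsilon_e^2\sqrt{z_e}-\frac13\sum_e\varepsilon_ez_e.$$

Subtract this from $TH/4$ and use $\delta\le1/4$. Some instance has at least the average regret. ∎

*Proof of Theorem 1.1.* The term $\Lambda_{1/2}\sqrt T$ is treated in Appendix A. For the second term, write $\Lambda=\Lambda_q$, let $x$ attain it, and set

$$\lambda=\Big(\frac{\Lambda}{256mT}\Big)^{1/(2-p)},\qquad\varepsilon_e=\lambda x_e^{q-1},\qquad E=\{e\in F:\varepsilon_e\le1/4\}.$$

We use the identities $(1-q)(2-p)=q$ and $(1-q)(3-p)=1$. Each $e\in F\setminus E$ has $x_e^q<(4\lambda)^{2-p}\le\Lambda/(16mT)$. Since $T\ge n$, it follows that $H=\lambda\sum_{e\in E}x_e^q\ge\lambda\Lambda/2$. In particular, $mT\lambda^{3-p}=\lambda\Lambda/256\le H/128$.

Since $x_e\varepsilon_e^{3-p}=\lambda^{3-p}$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{e\in E}x_e\varepsilon_e^2\sqrt{z_e}\Big)^2\le\sum_{e\in E}\varepsilon_e^pz_e\cdot\sum_{e\in E}x_e^2\varepsilon_e^{4-p}\le\tfrac32mT\lambda^{3-p}H\le\frac{3H^2}{256}.$$

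By Lemma 3.1, the regret is at least $TH(1/6-\sqrt{3/512})\ge TH/12\ge T\lambda\Lambda/24$. As $1+1/(2-p)=1/q$, this is a constant fraction of the second term of $\Phi$. ∎

The next proof measures the time needed to certify items that are in fact good.

*Proof of Theorem 1.4.* The term $n\log T/\gamma$ is classical; see Appendix A. It dominates when $m>k/4$, so assume $m\le k/4$. Give mean $\frac12+\gamma$ to a set $G\subseteq F$ of $k$ items, and mean $\frac12$ to all others. Every gap equals $\gamma$. Call an item of $G$ *fresh* while it has been observed fewer than

$$N_0=\Big\lfloor\frac{\ln(1/\delta)}{44(m+1)\gamma^2}\Big\rfloor$$

times. For $Z\subseteq G$ with $|Z|=m+1$, let $\mathcal E_Z$ be the event that in some round all items of $Z$ are fresh and are played.

Lower the means in $Z$ to $\frac12-\gamma$. In this alternative instance, $\mathcal E_Z$ implies an unsafe action, so it has probability at most $\delta$.

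Draw each item's observations in advance as a list. From the lists of $Z$, the event $\mathcal E_Z$ depends only on the first $N_0$ entries. Under the alternative, the likelihood ratio of those entries has second moment

$$\Big(1+\frac{16\gamma^2}{1-4\gamma^2}\Big)^{(m+1)N_0}\le e^{22\gamma^2(m+1)N_0}\le\delta^{-1/2}.$$

By Cauchy–Schwarz, $\Pr[\mathcal E_Z]\le\delta^{1/4}$ in the original instance. For large $T$ we have $k^{m+1}\delta^{1/4}\le1/2$. So with probability at least $1/2$, no action contains more than $m$ fresh items.

On this event, at most $k/4$ items stop being fresh during the first $\lfloor kN_0/(4m)\rfloor\le T$ rounds. Each of those actions contains at most $k/4+m\le k/2$ items of $G$, and so loses at least $k\gamma/2$. The regret is $\Omega(k^2N_0\gamma/m)=\Omega(k^2\log T/(m^2\gamma))$. ∎

## 4 Conservative Algorithm

Each round has two steps. The first computes an optimistic base and an anchor base. The second selects part of the optimistic base, contracts it, and completes it from the anchor. The parameters are

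$$b=\lceil m/2\rceil,\qquad g=\min\{b,\lfloor\sqrt k\rfloor\},\qquad\theta=1/\lceil k/g\rceil,$$

$$a_t=\ln(4nt^3),\qquad\ell_t=a_t+\ln\frac2\delta,\qquad\ell'_t=a_t+\frac1g\ln\frac2\delta.$$

Note that $b+g-1\le m$ and $\theta g\le1$. We drop the round index when it is clear.

### 4.1 First step: finding two bases

Let $N(e)$ and $\hat\mu(e)$ be the number and the average of the observations of $e$ before round $t$. Some observations are designated as *probes*. Let $N'(e)\le N(e)$ and $\hat\mu'(e)$ be their number and average. Define

$$U(e)=\min\Big\{1,\ \hat\mu(e)+\sqrt{\tfrac{\ell_t}{2N(e)}}\Big\}\quad(e\in B),\qquad 
U(e)=\min\Big\{1,\ \hat\mu(e)+\sqrt{\tfrac{a_t}{2N(e)}}\Big\}\quad(e\in F).$$

Set $v(e)=U(e)$ for $e\in B$. For $e\in F$, set

$$v(e)=\min\Big\{U(e),\ \max\Big\{0,\ \hat\mu(e)-\sqrt{\tfrac{\ell_t}{2N(e)}},\ \hat\mu'(e)-\sqrt{\tfrac{8\ell'_t}{N'(e)}}\Big\}\Big\}.$$

The two *widths* of an item are

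$$w(e)=\min\{1,\sqrt{2\ell_t/N(e)}\},\qquad w'(e)=\min\{1,5\sqrt{\ell'_t/N'(e)}\}.$$

In all these definitions, a term with a zero count is omitted. The vector $d=U-v$ vanishes on $B$ and always satisfies $0\le d\le w$.

The optimistic base is $D=\mathrm{Greedy}(U)$, and the anchor is $S=\mathrm{Greedy}(v)$. When the weights change from $U$ to $v$, an item of $B$ can only lose predecessors in the greedy order. Hence $D\cap B\subseteq S$, that is, $D\setminus S\subseteq F$.

### 4.2 Second step: splitting and contracting

Give item $e$ the cost $c(e)=w(e)^p\le1$. Sort $D\setminus S$ by nonincreasing $w$ and cut it into consecutive parts $Y_1,\dots,Y_s$, each as long as possible subject to having cost at most $b$. If $D=S$, take $s=1$ and $Y_1=\emptyset$. Put

$$\eta_j=\min_{e\in Y_j}w(e)^{1-p}\quad(j<s),\qquad W=b\sum_{j<s}\eta_j.$$

> **Algorithm 1: Split-Contract (round $t$)**
>
> 1. Compute $D$, $S$ and $Y_1,\dots,Y_s$.
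> 2. Choose $Y$ by one of three rules, each with probability $1/3$.
>    - **(a)** Set $Y=Y_1$.
>    - **(b)** Set $Y=Y_j$ with probability $b\eta_j/W$, for $j<s$. If $s=1$, set $Y=Y_1$.
>    - **(c)** Place the items of $D$ in $g$ rows of $1/\theta$ slots, leaving spare slots empty. Pick one slot per row, uniformly and independently. The picked items form the probe set $\Pi$. Set $Y=\Pi\setminus S$.
> 3. Contract $K=Y\cup(D\cap S)$ and complete it greedily from $S$. This gives a base $A$ of maximum $U$-weight subject to $K\subseteq A\subseteq S\cup Y$.
> 4. Play $A$. Under rule (c), record the observations of $\Pi$ as probes.

Under every rule, $c(Y)\le b$. Probed items lie in $K$ and are therefore played. Each item of $D$ is probed with probability $\theta/3$.

The next lemma takes the place of strong base-orderability.

**Lemma 4.1.** *(i) The base $A$ has maximum $U$-weight among all bases contained in $S\cup Y$. (ii) Every base $O$ satisfies $U(A)\ge U(O)-d(O\setminus A)$.*

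*Proof.* (i) Let $O\subseteq S\cup Y$ be a base. Lemma 2.1, applied to $K\subseteq D$ and $O$, gives $X\subseteq O$ such that $(D\setminus K)\cup X$ and $(O\setminus X)\cup K$ are bases. The optimality of $D$ gives $U(X)\le U(K)$. The second base is thus a candidate in Line 3 of weight at least $U(O)$.

(ii) Let $Z=O\setminus(S\cup Y)\subseteq O\setminus A$. Lemma 2.1 gives $X\subseteq S$ such that $(O\setminus Z)\cup X$ and $(S\setminus X)\cup Z$ are bases. The optimality of $S$ gives $v(Z)\le v(X)\le U(X)$. The first base lies in $S\cup Y$, so (i) yields $U(A)\ge U(O)-U(Z)+v(Z)=U(O)-d(Z)$. ∎

### 4.3 Safety

Whether an item is played or probed is decided before the current rewards are drawn. Its successive observations are therefore i.i.d., and so are its successive probes.

Call $e\in F$ *misjudged* if $\hat\mu'(e)-\sqrt{8\ell'_t/N'(e)}>\mu_e$ in some round. Since $\ell'_t$ contains only a $1/g$ fraction of $\ln(2/\delta)$, we cannot rule out a single misjudged item. Rule (c) lets us rule out $g$ of them.

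**Lemma 4.2.** *With probability at least $1-\delta/2$, at most $g-1$ items are misjudged.*

*Proof.* Fix $Z\subseteq F$ with $|Z|=g$, together with integers $j_e\ge1$ and numbers $r_e\in(0,1]$ for $e\in Z$. Let $\mathcal E$ be the event that every $e\in Z$ is probed at least $j_e$ times and its first $j_e$ probes have average above $\mu_e+r_e$. We claim that

$$\Pr[\mathcal E]\le\exp\Big(-\sum_{e\in Z}j_er_e^2/8\Big).\tag{2}$$

Let $\lambda_e=r_e/4$. In round $t$, put $y_e=\lambda_e(\xi_t(e)-\mu_e)$ and $\varphi_e=y_e-2\lambda_e^2$. Then $\varphi_e\le1/4$ and $|\varphi_e|\le\frac32\lambda_e$, so

$$\exp(\varphi_e)-1\le\varphi_e+\tfrac23\varphi_e^2\le y_e-\lambda_e^2/2.$$

Condition on the past and on the use of rule (c). Let $Z'$ consist of the items $e\in Z\cap D$ with fewer than $j_e$ probes so far. Given also $\xi_t$, the rows are independent, and hence

$$\mathbb E\exp\Big(\sum_{e\in Z'\cap\Pi}\varphi_e\Big)=\prod_{\text{rows }Q}\Big(1+\theta\sum_{e\in Z'\cap Q}(\exp(\varphi_e)-1)\Big)\le\exp\Big(\theta\sum_{e\in Z'}(y_e-\lambda_e^2/2)\Big).$$

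Now average over $\xi_t$. Whatever the correlations, $y(Z')$ has mean zero and lies in an interval of length $\lambda(Z')$. Hoeffding's lemma, Cauchy–Schwarz and $\theta g\le1$ give

$$\ln\mathbb E\exp(\theta y(Z'))\le\frac{\theta^2\lambda(Z')^2}8\le\frac\theta8\sum_{e\in Z'}\lambda_e^2.$$

Consequently, the running product of $\exp(\varphi_e)$ over the first $j_e$ probes of each $e\in Z$ is a nonnegative supermartingale that starts at $1$. On $\mathcal E$, its final logarithm is at least $\sum_ej_e(\lambda_er_e-2\lambda_e^2)=\sum_ej_er_e^2/8$. Markov's inequality proves (2).

A misjudged item has a witness $(t,j)$ with $j\le t$ and $r=\sqrt{8\ell'_t/j}\le1$. Summing (2) over all sets $Z$ and all witnesses gives at most $\big(n\sum_tt\exp(-\ell'_t)\big)^g\le\delta/2$. ∎

**Lemma 4.3.** *Split-Contract is $\delta$-safe.*

*Proof.* By Hoeffding's inequality, $|\hat\mu(e)-\mu_e|\le\sqrt{\ell_t/(2N(e))}$ for all items and rounds, except with probability $\sum_t2nt\exp(-\ell_t)\le\delta/2$. Assume this event and that of Lemma 4.2. Then $U\ge\mu$ on $B$, and $v(e)\le\mu_e$ for every $e\in F$ that is not misjudged.

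Take bijections $\rho_1:A\to S$ and $\rho_2:S\to B$ from Lemma 2.2, and let $\rho=\rho_2\circ\rho_1$. Lemma 4.1(i) gives $U(e)\ge U(\rho_1(e))$ for $e\in A$. The optimality of $S$ gives $v(f)\ge v(\rho_2(f))\ge\mu_{\rho_2(f)}$ for $f\in S$. Consider an item $e\in A$ that is not misjudged.

- If $e\in B$, then $e\in S$ because $Y\subseteq F$. So $\rho(e)=e$.
- If $e\in S\setminus B$, then $\mu_e\ge v(e)\ge\mu_{\rho(e)}$.
- If $e\in Y$, then $\mu_e+w(e)\ge U(e)\ge U(\rho_1(e))\ge v(\rho_1(e))\ge\mu_{\rho(e)}$.

These items contribute at most $c(Y)\le b$ to the safety constraint. Each misjudged item contributes at most $1$. The total is at most $b+g-1\le m$. ∎

### 4.4 Minimax regret

Call round $t$ *clean* if, for every item, $|\hat\mu(e)-\mu_e|\le\sqrt{a_t/(2N(e))}$ and $|\hat\mu'(e)-\mu_e|\le\sqrt{a_t/(2N'(e))}$. This event is determined by the past, and it fails with probability at most $4nt\exp(-a_t)=1/t^2$. In a clean round, $0\le U-\mu\le w$ on $V$. Moreover, since $\sqrt2+1/\sqrt2+\sqrt8<5$, every $e\in F$ satisfies

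$$U(e)-\mu_e\le\sqrt{2a_t/N(e)},\qquad\max\{U(e)-\mu_e,\ d(e)\}\le w'(e).\tag{3}$$

Since $U\ge\mu$ in a clean round, every base $O$ satisfies

$$\operatorname{reg}(O)\le U(A^*)-U(O)+(U-\mu)(O\setminus A^*).\tag{4}$$

Take $O=A$ in (4), and apply Lemma 4.1(ii) to $D$ and to $A^*$. As $U(D)\ge U(A^*)$, we obtain

$$\operatorname{reg}(A)\le w(A\setminus A^*)+\min\{d(D\setminus A),\ d(A^*\setminus A)\}.\tag{5}$$

Write $\ell=\ell_T$. At the $j$-th play of an item, $w\le2\sqrt{\ell/j}$. At its $j$-th probe, $w'\le8\sqrt{\ell'_t/j}$. We sum such widths using the following consequence of $\sum_{j\le J}j^{-1/2}\le2\sqrt J$.

**Fact 4.4.** *Suppose the $j$-th term of a nonnegative sequence is at most $\sqrt{L/j}$. Then its first $J$ terms sum to at most $2\sqrt{LJ}$, and its terms of size at least $\varepsilon$ sum to at most $2L/\varepsilon$.*

The main task is to control the optimistic items that are not played. For $j<s$, we have $c(Y_j)>b/2$, because the next item did not fit and costs at most $c(Y_j)$. The ordering also gives $w(Y_{j+1})\le b\eta_j$ and $w(Y_j)\ge c(Y_j)\eta_j$. Therefore

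$$d(D\setminus A)\le w(D\setminus S)\le w(Y_1)+W,\qquad W\le2k.\tag{6}$$

**Lemma 4.5.** *Let $h_0=4\Lambda_q^{1/q}\big(96\ell/(bT)\big)^{1/(2-p)}$. For every $h>0$, the expected number of rounds with $W\ge h$ is at most $T(h_0/h)^{2-p}$.*

*Proof.* Let $x$ attain $\Lambda=\Lambda_q$, and put $\varepsilon_e=hx_e^{q-1}/(4\Lambda)$ for $e\in F$. Call $e$ *wide* if $w(e)\ge\varepsilon_e$. By Lemma 2.3, the items of $D\setminus S$ that are not wide have total width at most $h/4$.

Consider rule (b) in a round with $W\ge h$. The selected part costs more than $b/2$. An item $e\in Y_j$ with $j<s$ contributes $c(e)b\eta_j/W\le bw(e)/h$ to its expected cost. So the items that are not wide contribute at most $b/4$. Rule (b) is used with probability $1/3$, and hence the wide items played in this round have expected cost at least $b/12$.

On the other hand, $e$ can be wide only during its first $4\ell/\varepsilon_e^2$ plays. These have total cost at most

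$$\sum_{j\le4\ell/\varepsilon_e^2}(4\ell/j)^{p/2}\le8\ell\,\varepsilon_e^{p-2}.$$

Since $(1-q)(2-p)=q$, we have $\sum_e\varepsilon_e^{p-2}=\Lambda(4\Lambda/h)^{2-p}$. The expected number of rounds with $W\ge h$ is thus at most $(96\ell\Lambda/b)(4\Lambda/h)^{2-p}=T(h_0/h)^{2-p}$. ∎

The vector $x$ appears only in this analysis. The algorithm never computes it.

*Proof of Theorem 1.2.* Safety is Lemma 4.3. Every base has regret at most $2\operatorname{rk}(F)\le2\Lambda_{1/2}$, so the rounds that are not clean contribute $O(\Lambda_{1/2})$. By (5) and (6), a clean round contributes at most $w(A\setminus A^*)+w(Y_1)+W$.

The vector of play counts on $F$, divided by $T$, belongs to $P$. Fact 4.4 therefore gives

$$\sum_tw_t(A_t\cap F)\le4\Lambda_{1/2}\sqrt{\ell T}.$$

The same bound holds for the played items of $B\setminus A^*$, since $|B\setminus A^*|=|A^*\cap F|\le\Lambda_{1/2}$. By rule (a), $\mathbb E\,w(Y_1)\le3\,\mathbb E\,w(A\cap F)$. The first two terms thus contribute $O(\Lambda_{1/2}\sqrt{\ell T})$.

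For the last term, integrate Lemma 4.5 over $h\le2k$, using the trivial bound $T$ when $h\le h_0$. Since $h_0\ge1/(kT)$,

$$\mathbb E\sum_tW_t\le Th_0\Big(1+\int_1^{2k^2T}u^{p-2}\,du\Big).$$

The integral is at most $1$ for $p=0$, and at most $\ln(2k^2T)$ in general. Finally, $b\ge m/2$ gives $Th_0=O(\Phi\,\ell^{1/(2-p)})$. ∎

### 4.5 The gap-dependent case

We show that the cost of certifying $A^*$ is paid during an initial period, after which only the ordinary cost of exploration remains. Let $t_0=\lceil C n\ln(2/\delta)/\Delta_{\min}\rceil^3$, where $C$ is a sufficiently large absolute constant.

**Lemma 4.6.** *In a clean round, every $e\in D\setminus A^*$ satisfies $U(e)-\mu_e\ge\Delta_e$.*

*Proof.* Lemma 2.1 gives $f\in A^*$ such that $D-e+f$ and $A^*-f+e$ are bases. Hence $U(e)\ge U(f)\ge\mu_f\ge\mu_e+\Delta_e$. ∎

**Lemma 4.7.** *Let $t>t_0$. With probability $1-O(1/t)$, round $t$ is clean and $w'_t(e)\le\Delta_{\min}/2$ for all $e\in A^*$.*

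*Proof.* Let $M=100\ell_t/\Delta_{\min}^2$. An item with at least $M$ probes has $w'_t\le\Delta_{\min}/2$. Call a round *open* if its optimistic base contains an item with fewer than $M$ probes.

With probability $1-O(1/t)$, all rounds in $[t/2,t]$ are clean. Suppose this holds and some item of $A^*$ has fewer than $M$ probes at round $t$. Then every round $u\in[t/2,t)$ is open. This is clear if $D_u=A^*$. Otherwise, Lemma 4.6 gives $e\in D_u$ with $w_u(e)\ge\Delta_{\min}$, and so $N'_u(e)\le N_u(e)<M$.

In an open round, an item with fewer than $M$ probes is probed with conditional probability at least $\theta/3\ge1/(3k)$. This can happen in at most $n(M+1)$ rounds. The probability of $\lfloor t/2\rfloor$ open rounds is therefore at most

$$\Pr\big[\mathrm{Bin}(\lfloor t/2\rfloor,1/(3k))\le n(M+1)\big].$$

By the choice of $t_0$, the mean of this binomial is at least $2n(M+1)$ and at least $8\ln t$. The Chernoff bound makes the probability at most $1/t$. ∎

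*Proof of Theorem 1.3.* Let $\Gamma=\sum_{e\notin A^*}1/\Delta_e$. Every base has regret at most $n-k\le\Gamma$. The rounds that are not clean, and those after $t_0$ in which the event of Lemma 4.7 fails, therefore contribute $O(\Gamma\ell)$.

Obtain $\bar w(e)$ and $\bar w'(e)$ from $w(e)$ and $w'(e)$ by replacing values below $\Delta_e/6$ with zero. Fact 4.4 gives

$$\sum_t\bar w_t(A_t\setminus A^*)=O(\Gamma\ell).\tag{7}$$

*Rounds after $t_0$.* On the event of Lemma 4.7, inequalities (3) and (1) give $d(A^*\setminus A)\le\operatorname{reg}(A)/2$. By (5) and (1),

$$\operatorname{reg}(A)\le2w(A\setminus A^*)\le2\bar w(A\setminus A^*)+\operatorname{reg}(A)/3.$$

By (7), these rounds contribute $O(\Gamma\ell)$.

*Clean rounds up to $t_0$.* Put $G=w(A\setminus A^*)+w'(D\setminus A)$, and recall that $D\setminus A\subseteq F$. By (3)–(5), both $\operatorname{reg}(A)$ and $\operatorname{reg}(D)$ are at most $G$. The two sets in the definition of $G$ are disjoint, and their union lies in

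$$(A\setminus A^*)\cup(A^*\setminus A)\cup(D\setminus A^*).$$

By (1), the gaps of their items sum to at most $3G$. Clipping therefore removes at most $G/2$, and

$$\operatorname{reg}(A)\le2\bar w(A\setminus A^*)+2\bar w'(D\cap F).$$

The first term is covered by (7). Each item of $D$ is probed with probability $\theta/3$. So the expected sum of the second term is $6/\theta$ times the expected sum of $\bar w'(e)$ over the probes of items $e\in F$ in these rounds.

Write $a=a_{t_0}$ and $\ell'=\ell'_{t_0}$. By Fact 4.4, the probes of an item $e\in A^*\setminus B$ contribute $O(\ell'/\Delta_e)$. For $e\in F\setminus A^*$, Lemma 4.6 and (3) show that only its first $3a/\Delta_e^2$ probes can occur in these rounds. They contribute $O(\sqrt{\ell'a}/\Delta_e)$.

Finally, $1/\theta\le\min\{k,2k/g\}$ and $g\ge\frac12\min\{m,\sqrt k\}$. Hence

$$\frac{\ell'}\theta\le ka+8\Big(1+\frac k{m^2}\Big)\ln\frac2\delta,\qquad
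\frac{\sqrt{\ell'a}}\theta\le\ell'+k^2a\le\ln\frac2\delta+2k^2a.$$

Summing over the items and using $a=O(\log(n\log(1/\delta)/\Delta_{\min}))$ proves the theorem. ∎

## A The Unconstrained Terms in the Lower Bounds

These terms reflect the ordinary cost of learning. We include the arguments for completeness and claim no novelty for them.

**First term of Theorem 1.1.** Let $x$ attain $\Lambda_{1/2}$. Apply Lemma 3.1 with $E=\{e:x_eT\ge1/4\}$ and $\varepsilon_e=1/(8\sqrt{x_eT})$. Maximizing a quadratic in $\sqrt{z_e}$ gives

$$\frac T{\sqrt2}x_e\varepsilon_e^2\sqrt{z_e}-\frac{\varepsilon_ez_e}3\le\frac38T^2x_e^2\varepsilon_e^3=\frac3{512}Tx_e\varepsilon_e.$$

The regret is thus at least $TH/8=\frac{\sqrt T}{64}\sum_{e\in E}\sqrt{x_e}$. Since $T\ge n$, the omitted items satisfy $\sum_{e\in F\setminus E}\sqrt{x_e}\le|F|/(2\sqrt T)\le\Lambda_{1/2}/2$. So the regret is at least $\Lambda_{1/2}\sqrt T/128$. ∎

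**First term of Theorem 1.4.** We follow Lai and Robbins (1985). In instance $\nu$, let $k-1$ items have mean $1$, one item have mean $\frac12+\gamma$, and the other $n-k$ items have mean $\frac12$. For each item $e$ of the last kind, obtain $\nu_e$ by raising its mean to $\frac12+2\gamma$. All these instances have gaps at least $\gamma$.

Let $J_e$ count the plays of $e$. Apply the Bretagnolle–Huber inequality to the event $J_e>T/2$. It shows that the regrets on $\nu$ and $\nu_e$ sum to at least

$$\frac{\gamma T}4\exp\big(-O(\gamma^2)\,\mathbb E_\nu J_e\big).$$

If any of these regrets exceeds $\sqrt T$, the claim holds for large $T$. Otherwise $\mathbb E_\nu J_e=\Omega(\log T/\gamma^2)$ for each of the $n-k\ge n/2$ items, and (1) gives regret $\Omega(n\log T/\gamma)$ on $\nu$. ∎
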